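\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remark}{{\it Remark}}[section]
\newcommand{\ep}{\epsilon}
\newcommand{\He}{\mathrm{He}}

\title{Optimal Accuracy of Variance Stabilizing Transformation\\ for Survey-Weighted Small Area Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformed area level models treat a function of a survey-weighted mean as normal with known variance. We determine how accurate this can be when the $n$ observations are drawn independently from a non-normal natural exponential family, the weights are $O(1/n)$, and the mean ranges over a compact interval. The error is measured in Kolmogorov distance and is minimized over weights, monotone transformations and back transformations. With equal weights it is at least of order $n^{-1/2}$. Suitable unequal weights reduce it to order $n^{-1}$, which is optimal outside the Tweedie class, and in particular for binary data. For the variance function $\mu^p$ with $p\ge1$ or $p<-1/2$, the optimal order is $n^{-3/2}$, with two exceptions: it is $n^{-2}$ for $p=6/5$, and every order $n^{-\rho}$ can be reached for the gamma family. The Poisson lower bound assumes a smooth transformation or non-lattice weights. We also find the least design effect needed for these rates. For the gamma family it is $(2+o(1))\log\rho$ as $\rho\to\infty$.
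\end{abstract}

{\it Keywords:} Confidence interval, Design effect, Fay--Herriot model, NEF-QVF, Tweedie family.

\section{Introduction}

The model of Fay and Herriot \cite{fay} requires direct estimators that are normal with known variances. For proportions, counts and positive measurements, it is common to transform the direct estimator first and to transform the predictions back afterwards; see Slud and Maiti \cite{slud}.

Hirose, Ghosh and Oka \cite{hgo} recently applied variance stabilizing transformations to survey-weighted means and corrected a bias in the back transformation. Their correction is linear in the mean when the variance function is quadratic, as in the NEF-QVF families of Morris \cite{morris}. They obtained confidence intervals with coverage error of order $n^{-3/2}$ in the area sample size $n$. That error is computed under the normal model for the transformed mean. We ask whether such accuracy is possible under the law of the observations themselves, and whether a better transformation or bias correction could exceed it.

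For an unweighted mean there is a classical obstacle. If $V$ is the variance function, constant variance calls for $g'=V^{-1/2}$, while zero skewness calls for $g'=V^{-1/3}$; see Hougaard \cite{hougaard}. Efron \cite{efron} studied in general how nearly a family can be normalized and how this relates to variance stabilization. For untransformed sums, Klartag and Sodin \cite{ks} showed that suitable coefficients improve the Berry--Esseen bound to order $n^{-1}$. They cancel skewness with coefficients of both signs. Choosing the moments of weights to match a skewness is also familiar from the wild bootstrap \cite{liu}.

We find that positive weights can remove the obstacle. The stabilizing transformation over-corrects the skewness of an unweighted mean, and unequal weights increase the skewness. The two effects cancel, for every family and every mean, when $\sum w_j^3=\frac32(\sum w_j^2)^2$. Our main result identifies the next obstacle in every non-normal natural exponential family (NEF). Over weights of size $O(1/n)$, monotone transformations and arbitrary back transformations, the best Kolmogorov error on a compact interval of means is as follows. Families are taken up to affine maps, and the last column is the infimum of the design effects $n\sum w_j^2$ at which the rate can be attained.
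\begin{center}
\begin{tabular}{lll}
\hline
Variance function & Error & Design effect\\
\hline
$\mu^2/\nu$ (gamma) & $O(n^{-\rho})$ for any $\rho$ & $(2+o(1))\log\rho$\\
$\mu^{6/5}$ & $n^{-2}$ & $24/17$\\
other $\mu^p$ with $p\ge1$ or $p<-1/2$ & $n^{-3/2}$ & $4p/(2p+1)$\\
$e^{\mu}$ & $n^{-3/2}$ & $2$\\
all others, including Bernoulli & $n^{-1}$ & $1$\\
\hline
\end{tabular}
\end{center}
For the Poisson family ($p=1$), the lower bound needs either the smoothness of the transformation assumed in \cite{hgo} or a non-lattice condition on the weights. We know of no earlier result on this optimization over weights and transformations together.

The paper is arranged as follows. Section 2 states the problem and reduces it to a comparison of cumulants. Section 3 gives the optimal rates, and Section 4 treats the gamma family. Section 5 draws the consequences for confidence intervals. Section 6 contains final remarks, and the longer proofs are in the appendices.

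\section{Transformation of Survey-Weighted Means}

We fix one area and omit its label. Let $y_1,\dots,y_n$ be independent observations from an NEF with mean $\mu$ and variance $V(\mu)$. The function $V$ is positive and real analytic on the open mean domain, and the cumulants of $y_j$ satisfy $\kappa_1=\mu$, $\kappa_{k+1}=V\kappa_k'$. Put
\[
y=\sum_j w_jy_j,\qquad D=\ep^2=\sum_j w_j^2,\qquad W_j=w_j/D,\qquad r_k=D\sum_jW_j^k .
\]
With $\sum w_j=1$ we have $r_1=r_2=1$, and $r_0=nD$ is the design effect due to weighting. The $k$th cumulant of $y$ is $r_kD^{k-1}\kappa_k$.

The transformed model asserts that $g(y)\sim N(\theta(\mu),D)$, and the back transformation is the inverse of $\theta(\cdot)$. Any other known variance reduces to $D$ by rescaling $g$. For a nonempty open interval $I$, we measure the error by
\[
\Delta_I=\sup_{\mu\in K}\ \sup_{z\in I}\big|P_\mu\{g(y)-\theta(\mu)\le z\ep\}-\Phi(z)\big|,\qquad \Delta=\Delta_{\mathbb R}.
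\]
Our upper bounds are for $\Delta$, and our lower bounds hold for every fixed $I$. In this notation the proposal of \cite{hgo} is
\begin{equation}\label{hgo}
g'=V^{-1/2},\qquad \theta(\mu)=g\big(\mu-DV'(\mu)/4\big),
\end{equation}
with $g$ extended monotonically outside the mean domain.

\subsection*{The regularity conditions:}
\begin{description}
\item[R1] The NEF is not normal, and $K$ is a compact interval of positive length in its open mean domain.
\item[R2] $\sum w_j=1$ and $\max|w_j|\le B/n$ for some $B$ not depending on $n$.
\item[R3] $g:\mathbb R\to[-\infty,\infty]$ is nondecreasing and $\theta:K\to\mathbb R$ is arbitrary. Both may depend on $n$ and on the weights.
\end{description}
By R2, $1\le nD\le B^2$, $|W_j|\le B$, and each $r_k$ is bounded. Two more conditions are assumed only where named.
\begin{description}
\item[(C)] For all $a,b>0$, $|E_\mu e^{isy}|=O(n^{-b})$ uniformly in $\mu\in K$ and $an\le|s|\le n^b$.
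\item[(S)] On a fixed neighborhood of $K$, $g$ is $C^3$ and $g',g'',g'''$ are bounded uniformly in $n$.
\end{description}
Condition (S) is a local form of condition R4 of \cite{hgo}. Condition (C) is automatic if the family has an absolutely continuous component. Indeed, the laws of $y_1$ for $\mu\in K$ then dominate a common nonzero absolutely continuous measure, so $\sup_{\mu\in K,|s|\ge a/2}|E_\mu e^{isy_1}|<1$, and at least $n/(2B)$ weights satisfy $|w_j|\ge1/(2n)$.

All statements are for large $n$. Constants may depend on the family, on $K$, $I$, $B$ and on the conditions in force, but not on $n$ or on $\mu\in K$. We write $\|\cdot\|$ for the supremum norm on $K$, and $Z$ for a standard normal variable.

We compare $y$ with a variable $y^*=h(\vartheta(\mu)+\ep Z)$, for which a transformed model is exact. Define
\[
\xi_k(\mu)=\frac{\mathrm{cum}_k(y)-\mathrm{cum}_k(y^*)}{\{DV(\mu)\}^{k/2}} .
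\]
For an integer $M\ge5$, call $(h,\vartheta)$ a \emph{reference pair of order $M$} if, uniformly in $n$:
\begin{description}
\item[P1] $h\in C^\infty(\mathbb R)$, $h'\ge c>0$, each $h^{(j)}$ with $j\ge1$ is bounded, and $c\le\vartheta'\le C$ on $K$;
\item[P2] $\|\xi_1\|+\|\xi_2\|=O(\ep^{M-1})$;
\item[P3] $\xi_1,\dots,\xi_{M+1}$ lie within $O(\ep^M)$, in $\|\cdot\|$, of a fixed finite dimensional subspace of $C^1(K)$.
\end{description}
The next theorem shows that one reference pair bounds the performance of every competing transformation.

\begin{theorem}\label{compare}
Assume R1--R3. For a reference pair of order $M$, let $\Xi=\max_{3\le k\le M+1}\|\xi_k\|$.
\begin{description}
\item[(i)] $\Xi\le C(\Delta_I+D)$ and $\|\xi_4\|\le C(\Delta_I+D^{3/2})$.
\item[(ii)] Under (S), $\Xi\le C(\Delta_I+D^2)$.
\item[(iii)] Under (C), $\Xi\le C(\Delta_I+\ep^M)$.
\item[(iv)] Under (C), the choice $g=h^{-1}$, $\theta=\vartheta$ has $\Delta\le C(\Xi+\ep^{M-1})$.
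\end{description}
\end{theorem}

\noindent The proof is in Appendix A.

To construct a reference pair, fix $\mu_*\in K$ and put
\begin{equation}\label{pair}
U=V-\frac D8V'^2,\quad \vartheta(\mu)=\int_{\mu_*}^\mu U^{-1/2},\quad \psi=\vartheta^{-1},\quad h=\psi-\frac D2\psi''+\frac{D^2}8\psi^{(4)} .
\end{equation}
These formulas define $\vartheta$ near $K$ and $h$ on a fixed neighborhood of $\vartheta(K)$. Outside a smaller fixed neighborhood, we join $h'$ to the constant $1$ with a smooth cutoff.

We say that the family has \emph{index} $\gamma$ if $VV''=\gamma V'^2$. This equation says that $V'V^{-\gamma}$ is constant. Up to an affine map of the data, its nonconstant solutions are the Tweedie variance functions $V\propto\mu^p$ with $p=1/(1-\gamma)$, and $V=e^\mu$ for $\gamma=1$. No NEF has $0<p<1$, so $\gamma\ge0$. The case $\gamma=0$ is the Poisson family. For $\gamma>0$ the family is compound Poisson--gamma, gamma ($\gamma=1/2$), or generated by a stable law \cite[Chapter 4]{jorgensen}. Hence (C) is automatic when $\gamma>0$.

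\begin{lemma}\label{cumulants}
Under R1--R2, \eqref{pair} is a reference pair of order $5$. With $\zeta=V'/\sqrt V$, we have $\xi_k=O(\ep^{k-2})$ for $k\ge3$, and
\begin{align}
\xi_3&=\ep\zeta\Big\{r_3-\frac32-\frac D{16}(6V''-\zeta^2)\Big\}+O(\ep^5),\label{x3}\\
\xi_4&=D\{(r_4-3)\zeta^2+(r_4-2)V''\}+O(D^2).\label{x4}
\end{align}
If the family has index $\gamma$, then $V''=\gamma\zeta^2$ and
\begin{align}
\xi_4&=D\zeta^2\{(1+\gamma)r_4-3-2\gamma\}-\tfrac3{16}(16\gamma^2+4\gamma-1)D^2\zeta^4+O(D^3),\label{x4t}\\
\xi_5&=\ep^3\zeta^3\{(1+\gamma)(1+2\gamma)r_5-\tfrac54(\gamma+2)(4\gamma+3)\}+O(\ep^5).\label{x5}
\end{align}
\end{lemma}

\noindent The second lemma supplies positive weights with prescribed $r_k$.

\begin{lemma}\label{weights}
Assume R1. Let $s_0=d$, $s_1=s_2=1$, $s_3,\dots,s_N$ be such that the matrices $(s_{i+j})_{0\le i,j\le N/2}$ and $(s_{i+j+1})_{0\le i,j\le (N-1)/2}$ are positive definite. Let $s_{k,n}\to s_k$ for $3\le k\le N$. Then for all large $n$ there are weights satisfying R2 and (C), with $nw_j\ge c>0$, $nD=d$ and $r_k=s_{k,n}$ for $3\le k\le N$.
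\end{lemma}

\noindent The lemmas are proved in Appendices B and C.

\section{Optimal Rates}

We begin with the term of order $n^{-1/2}$, which is governed by $r_3$.

\begin{theorem}\label{second}
Under R1--R3, the following hold.
\begin{description}
\item[(i)] $\Delta_I\ge c\,|r_3-3/2|\,n^{-1/2}-Cn^{-1}$.
\item[(ii)] Under (C), the choice \eqref{hgo} has $\Delta\le C(|r_3-3/2|\,n^{-1/2}+n^{-1})$.
\item[(iii)] For every $d>1$ there are positive weights satisfying R2 and (C), with $nD=d$ and $r_3=3/2$.
\end{description}
\end{theorem}

\begin{proof}
{\bf (i)} By R1 and analyticity, $\|\zeta\|>0$. Apply Theorem \ref{compare}(i) and \eqref{x3}.

\noindent{\bf (ii)} By Theorem \ref{compare}(iv) and Lemma \ref{cumulants}, the bound holds for $X=\{h^{-1}(y)-\vartheta(\mu)\}/\ep$. Since $\psi''(\vartheta)=U'/2$, we have $h(\vartheta(\mu))=\mu-DV'/4+O(D^2)$. Also $(g\circ h)'=1+O(D)$ near $\vartheta(K)$. Thus $\{g(y)-\theta(\mu)\}/\ep$ is a nondecreasing function of $X$ that equals $X+O(D(1+|X|))$ for $|X|\le c/\ep$. Such a map does not increase Kolmogorov distances, and it moves the standard normal law by $O(D)$.

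\noindent{\bf (iii)} Apply Lemma \ref{weights} to $(d,1,1,3/2)$.
\end{proof}

\begin{remark}
Equal weights have $r_3=1$. The pattern $1,1,2,3,3$ in the simulations of \cite{hgo} has $r_3=10/9$. In both cases every transformation and bias correction leaves an error of order at least $n^{-1/2}$.
\end{remark}

We now turn to the main result. For a family that is not an affine image of a gamma family, define
\[
\rho_*=\begin{cases}
2&\text{if it has index }\gamma=1/6,\\
3/2&\text{if it has index }\gamma\in[0,3)\setminus\{1/6,1/2\},\\
1&\text{if it has index }\gamma\ge3\text{ or has no index.}
\end{cases}
\]

\begin{theorem}\label{main}
Consider a family satisfying R1 that does not have index $1/2$.
\begin{description}
\item[(i)] Under R2--R3, $\liminf n^{\rho_*}\Delta_I>0$. For index $0$ (Poisson) we assume in addition (C) or (S).
\item[(ii)] Let $d>1$ if $\rho_*=1$, and $d>4/(3-\gamma)$ otherwise. There are positive weights and functions $g,\theta$, satisfying R2, R3, (C) and (S), with $nD=d$ and $\Delta=O(n^{-\rho_*})$.
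\item[(iii)] If $\rho_*>1$, then under R2--R3, $\Delta_I=o(n^{-1})$ implies $\liminf nD\ge4/(3-\gamma)$.
\end{description}
\end{theorem}

\begin{proof}
{\bf (i) and (iii)} Suppose that $n\Delta_I\to0$ along a subsequence. Pass to a further subsequence on which $r_4\to r$ and $nD\to d$. Theorem \ref{second}(i) gives $r_3\to3/2$. Theorem \ref{compare}(i) gives $\|\xi_4\|=o(D)$, so \eqref{x4} yields
\[
(r-3)V'^2+(r-2)VV''=0
\]
on $K$, and by analyticity on the whole mean domain. Since $V'\not\equiv0$, we have $r\ne2$. Thus the family has an index $\gamma\ge0$, and $r=2+1/(1+\gamma)$. For every real $b$,
\[
0\le D\sum_j\{1-(1+3b/2)W_j+bW_j^2\}^2\longrightarrow d-1-b+(r-9/4)b^2 .
\]
This forces $r>9/4$ and $d\ge1+1/(4r-9)$, that is, $\gamma<3$ and $d\ge4/(3-\gamma)$. We have proved (iii), and also (i) for $\rho_*=1$.

Now let the family have index $\gamma\ne1/2$. Then $\zeta'=(\gamma-1/2)V'^2V^{-3/2}\not\equiv0$, so distinct powers of $\zeta$ are linearly independent on $K$. By \eqref{x3},
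\[
\xi_3=\ep(r_3-3/2)\zeta-\frac{6\gamma-1}{16}\,\ep^3\zeta^3+O(\ep^5).
\]
If $\gamma\ne1/6$, it follows that $\|\xi_3\|\ge c\ep^3$, whatever the value of $r_3$. Theorem \ref{compare}(ii) or (iii) then gives $\Delta_I\ge c'n^{-3/2}$. If $\gamma=1/6$, \eqref{x4t} becomes
\[
\xi_4=\tfrac76D(r_4-20/7)\zeta^2-\tfrac1{48}D^2\zeta^4+O(D^3).
\]
Hence $\|\xi_4\|\ge cD^2$, and Theorem \ref{compare}(iii) with $M=5$ gives $\Delta_I\ge c'n^{-2}$.

\noindent{\bf (ii)} For $\rho_*=1$, use Theorem \ref{second}(ii) and (iii). Otherwise take $s_3=3/2$ and $s_4=2+1/(1+\gamma)$. The leading minors of $(s_{i+j})_{0\le i,j\le2}$ are
\[
d,\qquad d-1,\qquad (d-1)(s_4-9/4)-1/4,
\]
and these are positive for $d>4/(3-\gamma)$. Those of $(s_{i+j+1})_{0\le i,j\le1}$ are $1$ and $1/2$. Lemma \ref{weights} gives weights with $r_3=s_3$ and $r_4=s_4$. For these, Lemma \ref{cumulants} gives $\Xi=O(\ep^3)$.

When $\gamma=1/6$, we also prescribe $s_5=715/112$, which makes the braces in \eqref{x5} vanish. This is allowed, because
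\[
\det\begin{pmatrix}1&1&3/2\\1&3/2&20/7\\3/2&20/7&715/112\end{pmatrix}=\frac{353}{1568}>0 .
\]
Then $\xi_3,\xi_5=O(\ep^5)$ and $\xi_4,\xi_6=O(\ep^4)$, so $\Xi=O(\ep^4)$. In both cases Theorem \ref{compare}(iv) gives the rate, and $h^{-1}$ satisfies (S) by P1.
\end{proof}

\begin{remark}\label{qvf}
If $V=c_0+c_1\mu+c_2\mu^2$, then $2VV''=V'^2-(c_1^2-4c_0c_2)$. So a non-normal NEF-QVF family has an index exactly when $c_2=0$ or $c_1^2=4c_0c_2$. These families fall into three groups.
\begin{description}
\item[I] Binomial, negative binomial and generalized hyperbolic secant. The optimal order is $n^{-1}$. It is attained by the proposal \eqref{hgo} itself when $r_3=3/2$ and (C) holds.
\item[II] Poisson. Up to a common additive constant, \eqref{pair} gives, near $K$,
\[
g(y)=2\sqrt{y+D/8},\qquad \theta(\mu)=2\sqrt{\mu-D/8}.
\]
These attain $n^{-3/2}$ when $r_3=3/2$, $r_4=3$ and (C) holds. The shift $1/8$ replaces Anscombe's $3/8$ \cite{anscombe}, and the back transformation $\mu=g^{-1}(\theta)+D/4$ has the linear form of \cite{hgo}. The values $3/2$ and $3$ are those of exponentially distributed weights. This reflects the fact that a Poisson sum of exponential variables is a noncentral chi-square variable with zero degrees of freedom \cite{siegel}.
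\item[III] Gamma. This is the subject of the next section.
\end{description}
\end{remark}

\section{The Gamma Family}

Let the observations be gamma with known shape $\nu$, so that $V=\mu^2/\nu$. Now $\zeta$ is constant, and the weights can offset each $\xi_k$ at all means simultaneously. Put
\begin{equation}\label{log}
\sigma^2=\log(1+D/\nu),\qquad g(y)=\frac\ep\sigma\log y,\qquad \theta(\mu)=\frac\ep\sigma\Big(\log\mu-\frac{\sigma^2}2\Big).
\end{equation}
Thorin \cite{thorin} proved that the lognormal law is a limit of sums of independent gamma variables. Approximation by finite gamma convolutions, through Pad\'e approximation or Gaussian quadrature, appears in \cite{furman,clark}. Here the $n$ summands have a prescribed shape, and the question is how much design effect a given accuracy costs.

\begin{theorem}\label{gamma}
For the gamma family the following hold.
\begin{description}
\item[(i)] For every integer $L\ge3$ there are positive weights satisfying R2, with $nD=2\sum_{l=1}^L1/l$, for which \eqref{log} has $\Delta=O(n^{-L+1/2})$. The bound is uniform over all $\mu>0$.
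\item[(ii)] Under R1--R3, $\Delta_I=O(n^{-\rho})$ implies $\liminf nD\ge(2-o(1))\log\rho$, where the $o(1)$ term depends only on $\rho$ and vanishes as $\rho\to\infty$.
\end{description}
\end{theorem}

\begin{proof}
Let $\vartheta$ be the function $\theta$ in \eqref{log}, and let $h(t)=e^{\sigma t/\ep}$ near $\vartheta(K)$, extended as in Section 2. The extension changes each cumulant by less than any power of $1/n$. Up to such errors, $y^*=\mu e^{\sigma Z-\sigma^2/2}$, $\xi_1=\xi_2=0$, and
\begin{equation}\label{xg}
\xi_k=(k-1)!\,(D/\nu)^{k/2-1}\{r_k-s_k(D)\},\qquad s_k(D)=\frac{k^{k-1}}{k!}+O(D).
\end{equation}
Here $s_k(D)$ does not depend on $\mu$, and its limit follows from \eqref{diagram} below and Cayley's count $k^{k-2}$ of labelled trees. So $(h,\vartheta)$ is a reference pair of every order.

Let $R=e^{v\cot v}(\sin v)/v$ with $v$ uniform on $(0,\pi)$. Then $0<R<e$, and the Nuttall--Bouwkamp integral \cite[Corollary 3.4]{kalugin} states that $ER^k=k^k/k!$ for all integers $k\ge1$.

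\noindent{\bf (i)} Let $x_i$ and $a_i$ be the nodes and weights of the $L$-point Gauss--Legendre rule on $[0,1]$. The measure $\sum_i(a_i/x_i)\,\mathrm{Law}(x_iR)$ has infinite support in $(0,\infty)$, so its moments meet the conditions of Lemma \ref{weights}. For $1\le k\le2L$ its $k$th moment is $ER^k\int_0^1x^{k-1}dx=k^{k-1}/k!$. With $P_L$ the Legendre polynomial, its mass is
\[
\sum_i\frac{a_i}{x_i}=\int_0^1\frac{1-P_L(1-2x)}x\,dx=2\sum_{l=1}^L\frac1l .
\]
The first equality is exactness of the rule. The second follows by integrating the Christoffel--Darboux identity $\{P_{l-1}(t)-P_l(t)\}/(1-t)=l^{-1}\sum_{j<l}(2j+1)P_j(t)$ over $[-1,1]$ and summing over $l$.

Call this mass $d$. Lemma \ref{weights} gives weights with $D=d/n$ and $r_k=s_k(d/n)$ for $3\le k\le2L$. For $M=2L$, \eqref{xg} gives $\Xi=O(\ep^{2L-1})$, and Theorem \ref{compare}(iv) applies. The bound passes to \eqref{log} because the extension affects $y^*$ only with exponentially small probability. Finally, the law of $y/\mu$ does not depend on $\mu$.

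\noindent{\bf (ii)} Theorem \ref{compare}(iii) with $M\ge2\rho$, together with \eqref{xg}, gives
\[
r_k\to\frac{k^{k-1}}{k!}=\int_0^ex^{k-1}P(R>x)\,dx\qquad(1\le k\le2\rho).
\]
Let $l$ be the largest odd integer not exceeding $2\rho$. Define a polynomial $q$ of degree $l-1$ by $q(e\sin^2t)=\{\sin(lt)/(l\sin t)\}^2$. It is the square of a real polynomial, $q(0)=1$, and $q(x)\le\min\{1,e/(l^2x)\}$ on $(0,e]$. Therefore
\[
nD\ge D\sum_j\{1-q(W_j)\}\longrightarrow\int_0^e\frac{1-q(x)}xP(R>x)\,dx\ge\int_{e/l^2}^e\frac{P(R>x)}x\,dx-1 .
\]
Since $P(R>x)\to1$ as $x\downarrow0$, the right side is $(2-o(1))\log\rho$.
\end{proof}

\section{Confidence Interval}

The back-transformed direct interval $\{\mu:z_1\ep<g(y)-\theta(\mu)\le z_2\ep\}$ has true coverage within $2\Delta$ of $\Phi(z_2)-\Phi(z_1)$ for $\mu\in K$. Conversely, $\Delta_I$ is exactly the worst coverage error of the one-sided intervals with nominal level in $\Phi(I)$. Theorems \ref{main} and \ref{gamma} and Remark \ref{qvf} thus show when the order obtained in \cite{hgo} can hold in each tail under the sampling law.

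\begin{coro}
Consider a non-normal NEF-QVF family under R1--R3. One-sided direct intervals with coverage error $O(n^{-3/2})$, uniformly over $\mu\in K$ and over an open range of levels, exist for some weights, $g$ and $\theta$ if and only if the family is an affine image of the Poisson family or of a gamma family.
\end{coro}

\begin{remark}
The same quantity governs Bayes limits. Under the linking model $\theta\sim N(x'\beta,A)$ with known parameters, the lower posterior limit of level $\Phi(z)$ is at most $\theta$ exactly when
\[
\{g(y)-\theta\}/\ep\le z\sqrt{1+D/A}+\ep(\theta-x'\beta)/A .
\]
So $\Delta$ is also the largest difference, over levels and over $\mu\in K$, between the true conditional coverage of this limit and its value under the normal model.
\end{remark}

For gamma data, the whole Fay--Herriot model can be made accurate to any order.

\begin{coro}
Let $\theta_i\sim N(x_i'\beta,A)$ independently for $i=1,\dots,m$. Given these, let $\bar y_i$ be the weighted mean of $n_i$ gamma observations with shape $\nu$ and mean $\exp(\theta_i+\sigma_i^2/2)$, all independent, where $\sigma_i^2$ is as in \eqref{log}. For every $\rho$ there are positive weights satisfying R2 such that the law of $(\theta_i,\log\bar y_i)_{i\le m}$ is within $C\sum_in_i^{-\rho}$, in total variation, of the Fay--Herriot model with sampling variances $\sigma_i^2$. The constant depends only on $\rho$ and $\nu$. In particular, the true coverage of every empirical Bayes interval is within this amount of its model coverage.
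\end{coro}

\begin{proof}
Use the weights of Theorem \ref{gamma}(i). In one area, standardize the weighted mean and $\mu e^{\sigma Z-\sigma^2/2}$ to mean $0$ and variance $1$. The two densities do not depend on $\mu$ and have uniformly bounded derivatives. For the lognormal this is a direct calculation. For the weighted mean it follows from the bound $(1+ct^2/n)^{-n\nu/2}$ on the characteristic function.

The difference $f$ of the densities has integral at most $2\Delta$ in absolute value over every interval, so $\sup|f|\le C\Delta^{1/2}$. Chebyshev's inequality gives $\int|f|\le C(a\Delta^{1/2}+a^{-2})$ for all $a>0$, hence $\int|f|\le C\Delta^{1/3}$. Take $L\ge3\rho+1/2$ and add the bounds over the areas, conditionally on the $\theta_i$.
\end{proof}

\section{Final Remarks}

A quadratic variance function makes the bias correction of \cite{hgo} linear. The attainable accuracy of the normal model depends on a different property, namely a power or exponential variance function. For binary data, the proposal of \cite{hgo} has the optimal order under suitable weights, and no monotone transformation or bias correction improves that order.

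Weights are usually dictated by the design. The constructions above show that the lower bounds are sharp, while Theorem \ref{second} applies to the weights at hand. Our lower bounds concern tail probabilities given the area mean. They do not exclude cancellation between the two tails of an interval, or on averaging over a particular random effect law. We have not settled whether a nonsmooth transformation, combined with weights that violate (C), can improve on $n^{-3/2}$ for Poisson data.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{Proof of Theorem \ref{compare}}

Let $\He_j$ be the monic Hermite polynomials for the standard normal density $\phi$. Put
\[
\eta=\Xi+\ep^{M-1},\qquad \Pi_\mu=\sum_{k=1}^{M+1}\frac{\xi_k(\mu)}{k!}\He_{k-1},\qquad T(z)=\frac{h(\vartheta(\mu)+\ep z)-\mu}{\ep\sqrt{V(\mu)}} .
\]
Let $F_\mu$ be the distribution function of $X=\{h^{-1}(y)-\vartheta(\mu)\}/\ep$. Set $S=T(X)=(y-\mu)/\sqrt{DV}$ and $S^*=T(Z)$, with cumulants $\lambda_k,\lambda_k^*$ and characteristic functions $\varphi,\varphi^*$. Thus $\xi_k=\lambda_k-\lambda_k^*$.

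\medskip\noindent{\bf Step 1. Cumulants.}
Let $h_j=Eh^{(j)}(\vartheta(\mu)+\ep Z)$. By Gaussian integration by parts, the coefficient of $\He_j(Z)$ in $y^*$ is $\ep^jh_j/j!$. The Hermite series cut at degree $J$ has remainder $O(\ep^{J+1})$ in each $L^q$, $2\le q<\infty$. This holds because the Taylor polynomial has such a remainder, and projection onto polynomials of degree at most $J$ is bounded in $L^q$.

The diagram formula \cite{peccati} states that the joint cumulant of $\He_{j_1}(Z),\dots,\He_{j_k}(Z)$ is $\sum_G\prod_vj_v!/\prod_{u<v}G_{uv}!$. The sum runs over connected loopless multigraphs on $\{1,\dots,k\}$ with degrees $j_v$, and $G_{uv}$ denotes an edge multiplicity. Writing $|G|$ for the number of edges, we obtain for $k\ge2$ and every $J$
\begin{equation}\label{diagram}
\mathrm{cum}_k(y^*)=\sum_{|G|\le J}D^{|G|}\,\frac{\prod_vh_{\deg v}}{\prod_{u<v}G_{uv}!}+O(D^{J+1}).
\end{equation}
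A connected graph has at least $k-1$ edges. Hence $\lambda_k^*=O(\ep^{k-2})$, as is also true of $\lambda_k$, and $\eta=O(\ep)$. By P1 and P2, $h(\vartheta)=\mu+O(D)$ and $h'(\vartheta)^2=V+O(D)$. So $T(z)-z$ and its derivatives are $O(\ep)$ on compact sets. By P1, the density of $S^*$ is bounded and each of its derivatives is bounded in $L^1$. Thus $|\varphi^*(t)|\le C_j|t|^{-j}$ for every $j$.

\medskip\noindent{\bf Step 2. Characteristic functions.}
Let $\Lambda(s)=\sum_{k=1}^{M+1}\lambda_ks^k/k!-s^2/2$ and $Q=\sum_{j<M}\Lambda^j/j!$. Define $\Lambda^*$ and $Q^*$ in the same way from the $\lambda_k^*$. The coefficients of $\Lambda$ and $\Lambda^*$ are $O(\ep)$. We claim that for all real $t$,
\begin{equation}\label{cf}
|\varphi(t)-e^{-t^2/2}Q(it)|+|\varphi^*(t)-e^{-t^2/2}Q^*(it)|\le C\ep^M|t|(1+|t|)^C .
\end{equation}

The cumulant generating function of $y_1$ is analytic and bounded on a disc that does not depend on $\mu\in K$. By R2, for $|t|\le c/\ep$,
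\[
\log\varphi(t)=-t^2/2+\Lambda(it)+O(\ep^M|t|^{M+2}),\qquad |\varphi(t)|\le e^{-t^2/4}.
\]
For $|t|\le\ep^{-1/3}$ we have $\Lambda(it)=O(\ep|t|^3)=O(1)$, and expanding the exponential bounds the first term of \eqref{cf}. For larger $|t|$ that term is $O(1)$, while $\ep^M|t|^{3M}\ge1$.

For the second term, write $T(z)=z+\ep q(z)+O(\ep^M|z|^{M+1})$, where $q$ is a polynomial of degree at most $M$ with bounded coefficients. Expanding $e^{it\ep q(Z)}$ gives the required bound with $Q^*$ replaced by the polynomial $\tilde Q$ defined by
\[
e^{s^2/2}\tilde Q(s)=E\Big[e^{sZ}\sum_{j<M}\{s\ep q(Z)\}^j/j!\Big].
\]
For each fixed $l$, the $l$th derivative of this function at $0$ is $E(S^*)^l+O(\ep^M)$, by the binomial theorem. The same is true of $e^{s^2/2}Q^*(s)$, by the relations between moments and cumulants and Step 1. Both polynomials have bounded degree and constant term $1$. So their other coefficients differ by $O(\ep^M)$, which proves \eqref{cf}.

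The coefficients of $\Lambda-\Lambda^*$ are $O(\eta)$, so those of $(Q-Q^*)-(\Lambda-\Lambda^*)$ are $O(\ep\eta)$. Hence
\begin{equation}\label{diff}
\Big|\varphi(t)-\varphi^*(t)-e^{-t^2/2}\sum_{k=1}^{M+1}\frac{\xi_k(it)^k}{k!}\Big|\le C(\ep\eta\,e^{-t^2/2}+\ep^M)\,|t|(1+|t|)^C .
\end{equation}

\medskip\noindent{\bf Step 3. Distribution functions.}
Let $\omega=\sup_{\mu,z}|F_\mu(z)-\Phi(z)|$. As $T$ is increasing, this is the largest Kolmogorov distance between $S$ and $S^*$. Esseen's inequality \cite[XVI.3]{feller} bounds that distance by $C\int_{|t|\le t_0}|\varphi-\varphi^*|\,|t|^{-1}dt+C/t_0$, for any $t_0>0$.

For a small fixed $\delta>0$, \eqref{diff} shows that the range $|t|\le\ep^{-\delta}$ contributes $O(\eta)$. On $\ep^{-\delta}\le|t|\le c/\ep$, both $\varphi$ and $\varphi^*$ are smaller than any power of $\ep$. Under (C) this remains true up to $|t|=\ep^{-M}$. Therefore
\begin{equation}\label{omega}
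\omega=O(\ep)\ \text{ always},\qquad \omega=O(\eta)\ \text{ under (C)}.
\end{equation}
This proves (iv).

Without (C) we still have a weak expansion: for each fixed $\chi\in C_c^\infty(\mathbb R)$,
\begin{equation}\label{weak}
\int\chi\,(F_\mu-\Phi+\phi\,\Pi_\mu)\,dz=O(\ep\eta).
\end{equation}
To see this, let $F_S,F_{S^*}$ be the distribution functions of $S,S^*$. Dividing \eqref{diff} by $|t|$ shows that the Fourier transform of $F_S-F_{S^*}+\phi\Pi_\mu$ is $O(\ep\eta(1+|t|)^C)$. A change of variable gives $\int\chi(F_\mu-\Phi)=\int\tilde\chi(F_S-F_{S^*})$, where $\tilde\chi=(\chi\circ T^{-1})(T^{-1})'$. This function has bounded support and bounded derivatives, and $\tilde\chi=\chi+O(\ep)$. Parseval's identity now gives \eqref{weak}.

\medskip\noindent{\bf Step 4. An arbitrary transformation.}
Since $\Xi=O(\ep)$, we may assume $\Delta_I\le\ep$. Fix $z_1<z_2$ in $I$, a compact interval $I_0$ of positive length, and $\tau\ne0$, such that $x-t\in(z_1,z_2)$ for $x\in I_0$ and $|t|\le2|\tau|$.

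Take any $\mu_0\in K$. After changing the sign of $\tau$ if necessary, there are $\mu_t\in K$ with $\vartheta(\mu_t)=\vartheta(\mu_0)+\ep t$ for $t\in\{0,\tau,2\tau\}$. We have $\mu_t-\mu_0=O(\ep)$. By P3 and the equivalence of norms in finite dimensions, the coefficients of $\Pi_{\mu_t}$ and $\Pi:=\Pi_{\mu_0}$ differ by $O(\ep\eta)$.

For $x\in I_0$ put $b=h(\vartheta(\mu_0)+\ep x)$, and define $u(x)$ and $v_t$ by
\[
\frac{g(b)-\theta(\mu_0)}\ep=x+u(x),\qquad \frac{\theta(\mu_t)-\theta(\mu_0)}\ep=t+v_t .
\]
Note that $v_0=0$ and $P_{\mu_t}(y\le b)=F_{\mu_t}(x-t)$. Since $g$ is nondecreasing,
\[
P_{\mu_t}\{g(y)<g(b)\}\le F_{\mu_t}(x-t)\le P_{\mu_t}\{g(y)\le g(b)\}.
\]
As $\omega+\Delta_I\to0$, these inequalities force $x-t+u(x)-v_t\in[z_1,z_2]$, and then give
\begin{equation}\label{probit}
|F_{\mu_t}(x-t)-\Phi(x-t+u(x)-v_t)|\le\Delta_I .
\end{equation}
Let $a$ be the supremum of $|u(x)|+|v_t|$ over $x$, $t$ and $\mu_0$. By \eqref{probit} and \eqref{omega}, $a\le C(\omega+\Delta_I)=O(\ep)$.

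Choose smooth functions $\chi_0,\dots,\chi_M$ supported in $I_0$, with $\int\chi_jx^l\,dx=\delta_{jl}$ for $0\le l\le M$. Expand $\Phi$ in \eqref{probit} about $x-t$, multiply by $\chi_j(x)/\phi(x-t)$, integrate, and use \eqref{weak}. The result is
\begin{equation}\label{key}
\int\chi_j(x)\Big\{\Pi(x-t)+u(x)-v_t-\frac{x-t}2\,(u(x)-v_t)^2\Big\}dx=O(\Delta_I+a^3+\ep\eta).
\end{equation}
Subtract the case $t=0$ from the case $t=\tau$. The nonconstant coefficients of $\Pi(x-\tau)-\Pi(x)$ are then seen to be $O(\Delta_I+a^2+\ep\eta)$. They determine $\xi_3(\mu_0),\dots,\xi_{M+1}(\mu_0)$ through an invertible triangular system. Taking the supremum over $\mu_0$ and absorbing $\ep\Xi$ on the left, we get
\begin{equation}\label{Xi}
\Xi\le C(\Delta_I+a^2+\ep^M).
\end{equation}
Since $a=O(\ep)$, the first part of (i) follows. Under (C), \eqref{omega} gives $a^2=O(\ep\eta+\Delta_I)$, and (iii) follows by absorbing $\ep\Xi$ once more.

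We now know that $\eta=O(\Delta_I+D)$. Using \eqref{key} first with $t=0$ and then with $j=0$, we find
\begin{equation}\label{uv}
\int\chi_ju\,dx=O(\Delta_I+D),\qquad v_t=O(\Delta_I+D).
\end{equation}
So $(u-v_t)^2$ may be replaced by $u^2$ in \eqref{key}, with total error $O(\Delta_I+\ep^3)$. A second difference in $t$ removes both $u$ and $(x-t)u^2$. Hence the nonconstant coefficients of $\Pi(x-2\tau)-2\Pi(x-\tau)+\Pi(x)$ are $O(\Delta_I+\ep^3)$. These determine $\xi_4(\mu_0),\dots,\xi_{M+1}(\mu_0)$, which proves the second part of (i).

Finally, under (S), $u'''=\ep^2(g\circ h)'''=O(D)$. So $u$ is within $O(D)$ of a quadratic polynomial on $I_0$. By \eqref{uv}, the coefficients of that polynomial are $O(\Delta_I+D)$. Thus $a=O(\Delta_I+D)$, and \eqref{Xi} gives (ii). \qed

\section{Proof of Lemma \ref{cumulants}}

Property P1 holds by construction. For smooth $f$ with bounded derivatives, $Ef(t+\ep Z)=f+Df''/2+D^2f^{(4)}/8+O(D^3)$. Hence \eqref{pair} gives $h_j=\psi^{(j)}(\vartheta(\mu))+O(D^3)$ for every $j$. Since $\psi'=\sqrt{U(\psi)}$, we have, up to $O(D^3)$,
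\[
h_0=\mu,\quad h_1=\sqrt U,\quad h_2=\tfrac12U',\quad h_3=\tfrac12\sqrt U\,U'',\quad h_4=\tfrac12UU'''+\tfrac14U'U''.
\]
In particular $\xi_1=O(\ep^5)$. Each $\psi^{(j)}(\vartheta(\mu))$ is smooth in $(\mu,D)$. So for $k\ge2$, \eqref{diagram} gives
\[
\xi_k=\ep^{k-2}\{r_k\kappa_kV^{-k/2}-f_{k0}-Df_{k1}-D^2f_{k2}+O(D^3)\}
\]
with fixed smooth functions $f_{kl}$. This proves P3 and the bound $\xi_k=O(\ep^{k-2})$.

Write $c_k^*=\mathrm{cum}_k(y^*)$. Listing the graphs in \eqref{diagram}, we find
\begin{align*}
c_2^*&=Dh_1^2+\tfrac12D^2h_2^2+O(D^3),\\
c_3^*&=3D^2h_1^2h_2+D^3(h_2^3+3h_1h_2h_3)+O(D^4),\\
c_4^*&=D^3(4h_1^3h_3+12h_1^2h_2^2)+D^4(6h_1^2h_2h_4+6h_1^2h_3^2+24h_1h_2^2h_3+3h_2^4)+O(D^5),\\
c_5^*&=D^4(5h_1^4h_4+60h_1^3h_2h_3+60h_1^2h_2^3)+O(D^5).
\end{align*}
The leading terms count trees. The $D^4$ term of $c_4^*$ counts $12$ stars with a doubled edge, $12$ paths with a doubled middle edge and $24$ paths with a doubled end edge, each with weight $1/2$, together with $12$ triangles with a pendant edge and $3$ four-cycles.

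Substitution gives $c_2^*=D(U+DU'^2/8)+O(D^3)=DV+O(D^3)$, which completes P2. Next,
\begin{align*}
c_3^*&=\tfrac32D^2UU'+D^3(\tfrac18V'^3+\tfrac34VV'V'')+O(D^4)\\
&=\tfrac32D^2VV'+\tfrac1{16}D^3V'(6VV''-V'^2)+O(D^4),\\
c_4^*&=D^3(2U^2U''+3UU'^2)+D^4\Gamma+O(D^5),\\
c_5^*&=D^4(\tfrac52V^3V'''+\tfrac{65}4V^2V'V''+\tfrac{15}2VV'^3)+O(D^5),
\end{align*}
where $\Gamma=\frac32V^2V'V'''+\frac32V^2V''^2+\frac{15}4VV'^2V''+\frac3{16}V'^4$. As $\kappa_3=VV'$ and $\kappa_4=V(V'^2+VV'')$, we obtain \eqref{x3} and \eqref{x4}.

Suppose now that $VV''=\gamma V'^2$. Then $V^2V'''=\gamma(2\gamma-1)V'^3$, and $q=V'^2$ satisfies $Vq'=2\gamma V'^3$ and $V^2q''=2\gamma(3\gamma-1)V'^4$. Since $U=V-Dq/8$,
\begin{align*}
2U^2U''+3UU'^2&=(3+2\gamma)VV'^2-\tfrac D8(4VV''q+2V^2q''+3V'^2q+6VV'q')+O(D^2)\\
&=(3+2\gamma)VV'^2-\tfrac38D(2\gamma+1)^2V'^4+O(D^2).
\end{align*}
Also $\Gamma=\frac3{16}(24\gamma^2+12\gamma+1)V'^4$. Adding these gives \eqref{x4t}. Finally, $\kappa_5=(1+\gamma)(1+2\gamma)VV'^3$ and $c_5^*=\frac54(\gamma+2)(4\gamma+3)D^4VV'^3+O(D^5)$, which give \eqref{x5}. \qed

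\section{Proof of Lemma \ref{weights}}

We first reserve $\ell=\lceil\sqrt n\,\rceil$ units to secure (C), choosing their coefficients at random in the spirit of \cite{ks}. There are $W_1,\dots,W_\ell\in[1,2]$ with
\begin{equation}\label{cos}
\sum_{j\le\ell}(1-\cos sW_j)\ge0.01\,\ell\min(s^2,1)\qquad\text{for }|s|\le\exp(n^{1/4}).
\end{equation}
For $|s|\le1$ this holds for every choice. For $|s|\ge1$, draw the $W_j$ independently and uniformly, so that $E\cos sW_j\le2\sin(1/2)<0.96$. By Hoeffding's inequality, the average of the cosines at a given $s$ exceeds $0.97$ with probability at most $e^{-c\ell}$. That average is $2$-Lipschitz in $s$. A union bound over a grid of mesh $0.01$ gives \eqref{cos} with probability tending to one.

Next we match the moments. By the Markov--Luk\'acs theorem, a polynomial of degree at most $N$ that is nonnegative on $(0,\infty)$ equals $q_0(x)+xq_1(x)$, where $q_0,q_1$ are sums of squares and both terms have degree at most $N$. So the functional $x^k\mapsto s_k$ is strictly positive on every such nonzero polynomial. By separation, $(s_0,\dots,s_N)$ is interior to the convex cone generated by the vectors $(1,x,\dots,x^N)$, $x>0$. It therefore stays in the cone when we subtract small multiples of $N$ distinct generators. This gives a finite representation
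\[
s_k=\sum_lp_la_l^k\qquad(0\le k\le N)
\]
with $p_l>0$ and at least $N$ distinct points $a_l>0$.

Split the other $n-\ell$ units into groups of sizes $n_l$, with $dn_l/n\to p_l$. Give group $l$ the value $W_j=x_l$, where $x_l=a_l$ for $l>N$. The maps
\[
(x_1,\dots,x_N)\mapsto\Big(\frac dn\sum_{j=1}^nW_j^k\Big)_{1\le k\le N}
\]
converge locally in $C^1$. Their limit sends $(a_1,\dots,a_N)$ to $(s_1,\dots,s_N)$, with nonsingular Jacobian $(kp_la_l^{k-1})$. By the inverse function theorem, for large $n$ they take the value $(1,1,s_{3,n},\dots,s_{N,n})$ at points tending to $(a_1,\dots,a_N)$. Put $w_j=dW_j/n$. Then $\sum w_j=1$, $D=d/n$, $r_k=s_{k,n}$ and $c\le nw_j\le C$.

It remains to verify (C). There are $0<b_1<b_2$ with $P_\mu(b_1\le|y_1-y_2|\le b_2)\ge c$ on $K$. By symmetrization and \eqref{cos}, for $an\le|s|\le n^b$,
\[
|E_\mu e^{isy}|^2\le\exp\Big[-E_\mu\sum_{j\le\ell}\{1-\cos(sDW_j(y_1-y_2))\}\Big]\le e^{-c_a\sqrt n}.
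\]
This is (C). \qed

\begin{thebibliography}{99}
\bibitem{anscombe} Anscombe, F. J. (1948). The transformation of Poisson, binomial and negative-binomial data. {\it Biometrika} 35, 246--254.
\bibitem{clark} Clark, S. P. (2026). Moment-optimal Gamma approximation of Bessel process exit times. arXiv:2610.19233.
\bibitem{efron} Efron, B. (1982). Transformation theory: how normal is a family of distributions? {\it Ann. Statist.} 10, 323--339.
\bibitem{fay} Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.} 74, 269--277.
\bibitem{feller} Feller, W. (1971). {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
\bibitem{furman} Furman, E., Hackmann, D. and Kuznetsov, A. (2020). On log-normal convolutions: an analytical--numerical method with applications to economic capital determination. {\it Insurance Math. Econom.} 90, 120--134.
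\bibitem{hgo} Hirose, M. Y., Ghosh, M. and Oka, M. (2025). Bias corrected variance stabilizing transformation for small area estimation. arXiv:2507.04583.
\bibitem{hougaard} Hougaard, P. (1982). Parametrizations of non-linear models. {\it J. Roy. Statist. Soc. B} 44, 244--252.
\bibitem{jorgensen} J{\o}rgensen, B. (1997). {\it The Theory of Dispersion Models}. Chapman and Hall.
\bibitem{kalugin} Kalugin, G. A., Jeffrey, D. J. and Corless, R. M. (2011). Stieltjes, Poisson and other integral representations for functions of Lambert $W$. arXiv:1103.5640.
\bibitem{ks} Klartag, B. and Sodin, S. (2010). Variations on the Berry--Esseen theorem. arXiv:1002.3970.
\bibitem{liu} Liu, R. Y. (1988). Bootstrap procedures under some non-i.i.d. models. {\it Ann. Statist.} 16, 1696--1708.
\bibitem{morris} Morris, C. N. (1982). Natural exponential families with quadratic variance functions. {\it Ann. Statist.} 10, 65--80.
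\bibitem{peccati} Peccati, G. and Taqqu, M. S. (2011). {\it Wiener Chaos: Moments, Cumulants and Diagrams}. Springer.
\bibitem{siegel} Siegel, A. F. (1979). The noncentral chi-squared distribution with zero degrees of freedom and testing for uniformity. {\it Biometrika} 66, 381--386.
\bibitem{slud} Slud, E. V. and Maiti, T. (2006). Mean-squared error estimation in transformed Fay--Herriot models. {\it J. Roy. Statist. Soc. B} 68, 239--257.
\bibitem{thorin} Thorin, O. (1977). On the infinite divisibility of the lognormal distribution. {\it Scand. Actuar. J.} 1977, 121--148.
\end{thebibliography}

\end{document}
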